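# THE LIMITS OF HISTORY-DEPENDENT RELAXATION FOR SET-VALUED OPERATORS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for relaxed Picard iterations in a fixed dimension. They hold for all parameter choices, including choices made with full knowledge of the operator.

For every nonincreasing square summable sequence $e_n\ge0$ there is a convex function $h$ on the plane, differentiable at its minimizer $0$, with the following property. For a suitable branch $\tilde T$ of $-\partial h$ and a half-plane of starting points, the process $x_{n+1}=x_n+\omega_n(\tilde Tx_n-x_n)$ satisfies $\|x_n\|\ge e_n$ for all real $\omega_n$. Hence no step length rule improves Dunn's estimates $O(n^{-1/2})$ and $o(n^{-1/2})$, even for subdifferentials in the plane.

For processes in $\mathbb R^d$ whose steps are linear combinations of $k$ stored residuals, there is an exact threshold at $k=d$. If $k<d$, the worst-case error on polyhedral convex functions has order $n^{-1/2}$. If $k=d$, the ellipsoid method makes the least error decay geometrically. For processes that form convex combinations of one running point and $k$ stored values, an $n^{-1/2}$ lower bound with an absolute constant holds in dimension $6k$.

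## 1. Introduction

Consider a set-valued self-map $T$ of a convex set $X\subset\mathbb R^d$, together with a point $\bar x\in X$ and a number $C<1$ such that

$$\langle \xi-\bar x,\,x-\bar x\rangle\le C\|x-\bar x\|^2\qquad(x\in X,\ \xi\in Tx).\tag{1.1}$$

Choose a single-valued branch $\tilde T$ and iterate

$$x_{n+1}=x_n+\omega_nR_n,\qquad R_n=\tilde Tx_n-x_n.\tag{1.2}$$

Extending work of Bruck [2], Dunn [1] gave a rule that computes $\omega_n$ from the residuals seen so far. Its error is $O(n^{-1/2})$ for branches that are bounded on bounded sets. The error is $o(n^{-1/2})$ when $\bar x$ is also a fixed point at which $\tilde T$ is continuous. It decays geometrically when

$$\|\tilde Tx-\bar x\|\le K\|x-\bar x\|.\tag{1.3}$$

In the last case, with $C=0$ and $K$ known, a constant parameter reduces the error by the factor $(1+K^{-2})^{-n/2}$ in $n$ steps [1, (1.8)].

Dunn's rule compresses the history into one number, and one may hope to do much better by using all of it. In finite dimension there are good grounds for this hope. Each residual confines $\bar x$ to a half-space, and cutting plane methods turn such information into geometric convergence without any continuity. For smooth problems, step lengths alone are known to change the order of convergence [3], [4]. The question studied here is whether some choice of parameters can remove the need for continuity in fixed dimension, and, if not, how much more must be stored.

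**Step lengths.** Theorem 2.1 shows that no choice of $\omega_n$ helps, already in the plane. The operator is $T=-\partial h$ with $h$ convex, so (1.2) is the subgradient method for the strongly convex function $\frac12\|x\|^2+h(x)$. One operator defeats all real parameter sequences at all times.

**Stored residuals.** For $X=\mathbb R^d$, a *process with memory $k$* is a sequence

$$x_{n+1}=x_n+\sum_{j\in S_n}\omega_{nj}R_j,\qquad S_n\subset S_{n-1}\cup\{n\},\quad |S_n|\le k,\quad S_{-1}=\emptyset.\tag{1.4}$$

The real coefficients and the choice of residuals to discard are unrestricted. This class contains the extragradient and Ishikawa iterations and all explicit Runge–Kutta schemes with at most $k$ stages. Theorem 2.2 shows that, for fixed $d$, memory $d-1$ gives the same worst-case orders as memory $1$. Memory $d$ permits the ellipsoid method (Note 2.1).

**Stored values.** When $X$ is accessible only through $T$, one stays in $X$ by taking convex combinations. A *mean value process with memory $k$* starts from $x_0$ and $V_0=\emptyset$ and obeys

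$$\begin{gathered}
q_n\in\operatorname{conv}(\{x_n\}\cup V_n),\qquad
x_{n+1}\in\operatorname{conv}(\{x_n,\tilde Tq_n\}\cup V_n),\\
V_{n+1}\subset V_n\cup\{\tilde Tq_n\},\qquad |V_{n+1}|\le k.
\end{gathered}\tag{1.5}$$

Restricted simplicial decomposition [5] has this form, as do the null steps of a proximal bundle method with one aggregate cut (compare [6]). Theorem 2.3 shows that in dimension $6k$ these processes gain at most an absolute constant factor over (1.2) in the worst case.

The standard lower bounds for these problem classes use a dimension at least as large as the number of iterations. See [7] and the recent [8] for convex minimization, [9] for conditions (1.1) and (1.3), and [10] for conditional gradient methods. The low-dimensional analyses in [11], [12], [13] concern particular step length rules. The memory lower bounds in [14], [15] count bits and apply in large dimension. Here the rule may use unlimited information, and only its directions of motion are restricted. The closest elementary fact is that $T=KJ$, with $J$ a quarter turn of the plane, shows the factor $(1+K^{-2})^{-1/2}$ to be optimal for (1.2). That operator is not a gradient, and memory $2$ finds its fixed point exactly.

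All three constructions have a narrow valley leading to $\bar x$. Residuals that make progress along the valley occur only in a thin core. A long step leaves the core, and the residuals available for the return undo the gain. The last two constructions build on the maximum-of-coordinates function of [7].

## 2. Results

In all the examples $\bar x=0$. If a convex function is given as a supremum of affine functions, an *active slope* at $x$ is the gradient of a member attaining the supremum at $x$. It is a subgradient, and it is the gradient wherever the latter exists. Ties may be broken arbitrarily.

Put $L=2000$ and $a_j=2^j$ for $j\in\mathbb Z$. Let $(\Delta_j)$ satisfy

$$\Delta_j\ge50a_j,\qquad \tfrac12\le\Delta_{j+1}/\Delta_j\le2,\qquad b_j:=\sum_{i\le j}\Delta_i<\infty.\tag{2.1}$$

Then $b_j\ge100a_j$, $b_{j+1}\le2b_j$ and $\Delta_{j+1}\le b_j$. Set

$$\tau_j=a_j/b_j\le1,\qquad \varepsilon_j=a_j^2/(b_j\Delta_j)\le1/L.$$

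Both $\tau_j$ and $\varepsilon_jb_j$ are nondecreasing in $j$. For $x=(s,y)\in\mathbb R^2$ define

$$\begin{gathered}
P_j(s,y)=b_jy-a_js-\frac{a_j^2}{192},\qquad
Q_j(s,y)=b_{j-1}y+\frac{a_js}{8}-\frac{a_j^2}{192},\\
h(s,y)=\sup_{j\in\mathbb Z}\max\{P_j(s,\pm y),\,Q_j(s,\pm y)\}.
\end{gathered}\tag{2.2}$$

At each point these affine functions tend to $0$ as $j\to-\infty$ and to $-\infty$ as $j\to\infty$. Thus $h$ is finite and convex, and $h\ge h(0)=0$. The maximum in (2.2) is at least $a_j(|s|/8+|y|)-a_j^2/192$. Hence for $x\ne0$ the supremum is positive and is attained.

Let $\tilde Tx$ be minus an active slope for $x\neq0$, and let $\tilde T0=0$. Up to reflection in the $s$-axis, the nonzero values of $\tilde T$ are among

$$v_j=(a_j,-b_j),\qquad w_j=(-a_j/8,-b_{j-1}).$$

**Lemma 2.1.** *Let $J\in\mathbb Z$, and let the first coordinate of $x_0$ be at least $a_J/L$. For every real sequence $(\omega_n)$, the iterates (1.2) satisfy*

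$$\|x_n\|\ge\frac{a_J}{4L}\qquad\text{for }0\le n\le\frac1{4L\varepsilon_J}.$$

**Proof.** The plan is to construct regions $\Omega(\theta)$ that avoid the origin, such that the entire line through $x$ and $\tilde Tx$ nearly stays in $\Omega(\theta)$ whenever $x$ lies there.

*Location of the active pieces.* Define the affine functions

$$D_j=\frac{P_{j+1}-P_j}{a_j}=\frac{\Delta_{j+1}}{a_j}\,y-s-\frac{a_j}{64}.$$

Let $x=(s,y)$ with $y\ge0$. By (2.1), $D_j(x)$ decreases with $j$.

Suppose $P_j$ is active at $x$. Comparison with $P_{j-1}$, $P_{j+1}$ and $Q_{j+1}$ gives

$$D_{j-1}(x)\ge0\ge D_j(x),\qquad s\le a_j/80,\qquad y\le\varepsilon_{j+1}b_{j+1}.\tag{2.3}$$

Suppose $Q_j$ is active at $x$. Comparison with $P_j$, $Q_{j+1}$ and $Q_{j-1}$ gives

$$\Delta_jy\le\tfrac98a_js,\qquad
\Delta_jy+\frac{a_js}8\le\frac{a_j^2}{64},\qquad
\Delta_{j-1}y+\frac{a_js}{16}\ge\frac{a_j^2}{256}.$$

Since $\Delta_{j-1}\le2\Delta_j$ and $\Delta_{j+2}\le4\Delta_j$, it follows that

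$$a_j/600\le s\le a_j/8,\qquad y\le\varepsilon_jb_j,\qquad D_{j+1}(x)\le0.\tag{2.4A}$$

In this case the line through $x$ and $w_j$ satisfies

$$|ds/dy|=\frac{s+a_j/8}{y+b_{j-1}}\le\tau_j/2.\tag{2.4B}$$

*The regions.* Given $0<\theta\le a_J/L$, define affine functions

$$\ell_j(s,y)=s+\kappa_jy-\theta_j,\qquad \kappa_j=(a_j-\theta_j)/b_j\qquad(j\ge J),$$

each vanishing at the corresponding $v_j$, as follows. Put $\theta_J=\theta$. Suppose $\theta\le\theta_j\le a_j/L$. Then $\tau_j/2\le\kappa_j\le\tau_j$, and

$$\ell_j(v_{j+1})=a_j-\kappa_j\Delta_{j+1}\in[0,a_j],\qquad
-D_j(v_{j+1})\ge\frac{\Delta_{j+1}b_{j+1}}{a_j}+2a_j.$$

Consequently there is a $\beta_j\in[0,1/L]$ for which

$$\ell_{j+1}=(1+\beta_j)\ell_j+\beta_jD_j\tag{2.5}$$

vanishes at $v_{j+1}$. Its coefficient of $s$ is $1$, so it has the required form, and

$$\theta_{j+1}=\theta_j+\beta_j(\theta_j+a_j/64)\in[\theta,\,a_{j+1}/L].$$

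This completes the recursion. Put

$$\Omega(\theta)=\{(s,y):\ \ell_j(s,|y|)\ge0\text{ for some }j\ge J\}.$$

This set contains the half-plane $s\ge\theta$, and all its points have norm at least $\theta/2$. By (2.5),

$$\begin{aligned}
D_j(x)\ge0\ \text{ and }\ \ell_j(x)\ge0\quad&\Longrightarrow\quad\ell_{j+1}(x)\ge0,\\
D_j(x)\le0\ \text{ and }\ \ell_{j+1}(x)\ge0\quad&\Longrightarrow\quad\ell_j(x)\ge0.
\end{aligned}\tag{2.6}$$

*One step.* Suppose $x\in\Omega(\theta)$ and $\theta'=\theta-2\varepsilon_Ja_J>0$. The claim is that the line through $x$ and $\tilde Tx$ lies in $\Omega(\theta)$ or in $\Omega(\theta')$. By symmetry, assume that $y\ge0$ and that $\tilde Tx$ is $v_j$ or $w_j$. Observe that if a line through $(s,y)$ has $|ds/dy|\le\kappa$, then each of its points $(s',y')$ satisfies

$$s'+\kappa|y'|\ge s-\kappa y.\tag{2.7}$$

*Case 1: $\tilde Tx=v_j$ with $j\ge J$.* By (2.3), (2.6) and the monotonicity of $D_i(x)$ in $i$, one has $\ell_j(x)\ge0$. For $\omega\le1$,

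$$\ell_j(x+\omega(v_j-x))=(1-\omega)\ell_j(x)\ge0,$$

and replacing the second coordinate by its absolute value cannot decrease $\ell_j$. For $\omega\ge1$, the first coordinate of $x+\omega(v_j-x)$ is at least $a_j>\theta_j$, because $s\le a_j$. So the line lies in $\Omega(\theta)$.

*Case 2: $\tilde Tx=w_j$ with $j\ge J$.* By (2.4B), inequality (2.7) applies with $\kappa=\kappa_j$. By (2.4A),

$$s-\kappa_jy\ge a_j/600-\varepsilon_ja_j\ge a_j/L\ge\theta_j.$$

Again the line lies in $\Omega(\theta)$.

*Case 3: $j<J$.* By (2.3) or (2.4A), $y\le\varepsilon_Jb_J$ and $D_i(x)\le0$ for all $i\ge J$. Hence (2.6) gives $\ell_J(x)\ge0$, and so $s\ge\theta-\varepsilon_Ja_J$. Put $\kappa'=(a_J-\theta')/b_J\in[\tau_J/2,\tau_J]$.

If $\tilde Tx=w_j$, then $|ds/dy|\le\kappa'$ by (2.4B). If $\tilde Tx=v_j$, then $\theta'\le s\le a_j$ and

$$|ds/dy|=\frac{a_j-s}{b_j+y}\le\tau_j\Big(1-\frac{\theta'}{a_j}\Big)\le\tau_J\Big(1-\frac{\theta'}{a_J}\Big)=\kappa'.$$

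In both cases $s-\kappa'y\ge\theta'$, so (2.7) places the line in $\Omega(\theta')$. This proves the claim.

Finally, $x_0\in\Omega(a_J/L)$. For $n\le1/(4L\varepsilon_J)$, induction gives $x_n\in\Omega(\theta)$ for some $\theta$ with

$$a_J/L\ge\theta\ge a_J/L-2n\varepsilon_Ja_J\ge a_J/(2L).$$

Therefore $\|x_n\|\ge a_J/(4L)$. Q.E.D.

**Theorem 2.1.** *Let $e_0\ge e_1\ge\dots\ge0$, with $E^2=\sum e_n^2<\infty$. There is a convex function $h$ on $\mathbb R^2$, of the form (2.2), for which $T=-\partial h$ satisfies (1.1) with $C=0$, and the following holds for every branch $\tilde T$ given by active slopes at $x\ne0$.*

*(a) $h$ is differentiable at $0$, $\tilde T0=0$, and $\tilde T$ is continuous at $0$. Moreover $\|\tilde Tx\|\le A(E+\|x\|)$ for all $x$, where $A$ is an absolute constant.*

*(b) For every $x_0$ with first coordinate at least $8e_0$, and every real sequence $(\omega_n)$, the iterates (1.2) satisfy*

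$$\|x_n\|\ge e_n\qquad\text{for all }n\ge0.$$

**Proof.** Let $N_j$ be the number of $n\ge0$ with $e_n>a_j/(8L)$. Summing a geometric series for each $n$ gives $\sum_jN_ja_j^2\le\frac43(8L)^2E^2$. Put

$$B_j=\Big(8L\sum_{i\le j}N_ia_i^2\Big)^{1/2},\qquad
\Delta_j=50a_j+\sum_{i\in\mathbb Z}2^{-|i-j|}(B_i-B_{i-1}).$$

The number $B=\sup B_j$ is at most an absolute multiple of $E$. Condition (2.1) holds, $B_j\le b_j\le100a_j+3B$, and

$$b_j\Delta_j\ge B_j(B_j-B_{j-1})\ge\tfrac12(B_j^2-B_{j-1}^2)=4LN_ja_j^2.\tag{2.8}$$

Define $h$ by (2.2). Since $0$ minimizes $h$, (1.1) holds with $C=0$.

(a) Suppose the piece selected at $x\ne0$ has index $j$. Then $\|\tilde Tx\|\le2b_j$, and $h(x)>0$ gives

$$a_j^2\le384\,b_j\|x\|.$$

Combined with $b_j\le100a_j+3B$, this yields the bound on $\|\tilde Tx\|$. The numbers $a_j^2/b_j$ are positive and increase with $j$. Thus $x\to0$ forces $j\to-\infty$, and so $\tilde Tx\to0$. Since $0\le h(x)\le\|\tilde Tx\|\,\|x\|$, the function $h$ has gradient $0$ at the origin.

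(b) Given $n$ with $e_n>0$, choose $J$ so that $a_J/(8L)<e_n\le a_J/(4L)$. Then $a_J/L<8e_0$. Also $n<N_J\le1/(4L\varepsilon_J)$, by the monotonicity of $(e_n)$ and (2.8). Lemma 2.1 gives $\|x_n\|\ge e_n$. Q.E.D.

**Corollary 1.** *Each of the following holds for some operator and starting point as in Theorem 2.1, simultaneously for all real sequences $(\omega_n)$.*

*(i) For a prescribed $N\ge1$: $\|\tilde Tx\|\le A(2+\|x\|)$, $\|x_0\|=8N^{-1/2}$, and $\|x_n\|\ge N^{-1/2}$ for all $n\le N$.*

*(ii) $\|x_n\|\ge(n+2)^{-1/2}/\log(n+2)$ for all $n$.*

*(iii) For a prescribed positive sequence $\eta_n\to0$: $\limsup\sqrt n\,\|x_n\|/\eta_n=\infty$.*

**Proof.** Parts (i) and (ii) are direct choices of $(e_n)$. For (iii), choose $1\le n_1<n_2<\cdots$ with $\eta_{n_i}\le4^{-i}$, and put $e_n=\sum_{i:\,n_i\ge n}2^{-i}n_i^{-1/2}$. This sequence is nonincreasing, and it is square summable by the triangle inequality in $\ell^2$. Also $\sqrt{n_i}\,e_{n_i}/\eta_{n_i}\ge2^i$. Q.E.D.

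By Theorem 2.1(a), Dunn's $o(n^{-1/2})$ estimate applies to all these operators. Part (iii) shows that no smaller prescribed order can replace it, for his rule or any other.

The next construction treats the processes (1.4). Let $d\ge2$ and $0<\delta\le\frac14$. Choose a basis $g_1,\dots,g_d$ of $\mathbb R^d$ whose Gram matrix is $I-\frac{1-\delta}{d}\mathbf 1\mathbf 1^{\mathsf T}$. This matrix has eigenvalues $1$ and $\delta$, and $\|g_i\|\le1$. Write $x=\sum z_ig_i$, and let $\bar z$, $z_{\min}$, $z_{\max}$ be the mean, least and greatest of the $z_i$. Then

$$r_i:=\langle g_i,x\rangle=z_i-(1-\delta)\bar z,\qquad
\|x\|^2=\sum_i(z_i-\bar z)^2+\delta d\,\bar z^2.\tag{2.9}$$

The core of the valley is the cone

$$\Gamma=\{x:\ \bar z-z_{\min}\le2\delta\bar z\}.$$

On $\Gamma$ one has $0\le\bar z\le2z_{\min}$.

**Lemma 2.2.** *Suppose that each residual $\tilde Tx-x$ is a multiple of one basis vector $g_{i(x)}$, and that $z_{i(x)}=z_{\min}$ whenever $x\notin\Gamma$. Let $1\le k<d$, and put*

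$$m=d-k,\qquad \rho=(1+8\delta d/m^2)^{-1}.$$

*Then every process (1.4) starting at $x_0=\sum g_i$ satisfies $z_{\max}(x_n)\ge\rho^n$ for all $n$.*

**Proof.** Starting from an arbitrary $k$-element set $U_{-1}\subset\{1,\dots,d\}$, choose $k$-element sets $U_n$ with

$$\{i(x_j):j\in S_n\}\subset U_n\subset U_{n-1}\cup\{i(x_n)\}.$$

The step from $x_n$ to $x_{n+1}$ leaves the coordinates outside $U_n$ unchanged. Let $\zeta_1\ge\dots\ge\zeta_m$ be the coordinates of $x_n$ outside $U_{n-1}$. It suffices to prove

$$\zeta_l\ge\rho^{\,n+l-1}\qquad(1\le l\le m).\tag{2.10}$$

This holds for $n=0$. In passing from $n$ to $n+1$, either the list is unchanged, or its entry $z_{i(x_n)}$ is replaced by another coordinate of $x_n$. If $x_n\notin\Gamma$, the new entry is at least as large as the old one, so (2.10) persists.

Suppose $x_n\in\Gamma$. For $l<m$, the $l$th largest entry of the new list is at least $\zeta_{l+1}\ge\rho^{n+l}$. The smallest entry is at least $z_{\min}=z_{\min}(x_n)$. By the definition of $\Gamma$,

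$$\sum_l\zeta_l\le mz_{\min}+d(\bar z-z_{\min})\le(m+4\delta d)z_{\min}.$$

By (2.10) and Bernoulli's inequality,

$$\sum_l\zeta_l\ge\rho^{n+m}\sum_{l=1}^m\rho^{-l}\ge\rho^{n+m}(m+4\delta d).$$

Hence $z_{\min}\ge\rho^{n+m}$, which completes the induction. Q.E.D.

**Theorem 2.2.** *Let $1\le k<d$.*

*(a) For each $K\ge3d$ there are a map $\tilde T$ on $\mathbb R^d$, satisfying (1.1) with $C=0$ and (1.3), and a point $x_0\ne0$, such that every process (1.4) satisfies*

$$\|x_n\|\ge\frac9{10}\left(1+\frac{16d^2}{(d-k)^2K^2}\right)^{-n}\|x_0\|\qquad(n\ge0).$$

*(b) For each $N\ge d$ there are a $1$-Lipschitz maximum $p$ of $2d$ linear functions, with unique minimizer $0$, and a point $x_0\ne0$, with the following property. If $x-\tilde Tx$ is always an active slope of $p$ at $x$, then every process (1.4) satisfies*

$$\min_{n\le N}p(x_n)-\min p\ \ge\ \frac{d-k}{16d^2}\,\frac{\|x_0\|}{\sqrt N}.$$

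**Proof.** In both parts $x_0=\sum g_i$, so that $\|x_0\|^2=\delta d$.

(a) Take $\delta=2d/K^2$, so $\delta d\le2/9$. Let $i=i(x)$ index a largest coordinate if $x\in\Gamma$, and a smallest coordinate otherwise. Put $t=|z_i-\bar z|$. By (2.9), $r_i=t+\delta\bar z$ on $\Gamma$. Off $\Gamma$ one has $-r_i=t-\delta\bar z$ and $t>2\delta\bar z$. In both cases

$$|r_i|\ge\max\{t/2,\ \delta|\bar z|\}.$$

The numbers $z_j-z_i$ all have one sign, so

$$\sum_j(z_j-\bar z)^2\le\sum_j(z_j-z_i)^2\le d^2t^2.$$

Therefore $\|x\|^2\le(4d^2+d/\delta)r_i^2\le K^2r_i^2$. Define $\tilde T0=0$ and

$$\tilde Tx=x-\frac{\|x\|^2}{r_i}\,g_i\qquad(x\ne0).$$

Then $\langle\tilde Tx,x\rangle=0$, and hence $\|\tilde Tx\|\le\|\tilde Tx-x\|\le K\|x\|$. Thus (1.1) and (1.3) hold, and Lemma 2.2 applies. By (2.9) and the Schwarz inequality, $z_{\max}\le(1+1/(\delta d))^{1/2}\|x\|$. It follows that

$$\|x_n\|\ge(1+\delta d)^{-1/2}\rho^n\|x_0\|\ge\tfrac9{10}\rho^n\|x_0\|.$$

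(b) Take $\delta=(d-k)^2/(16dN)\le1/16$, and

$$p(x)=\max_i\max\{-r_i,\ r_i/(2d)\}.$$

This function is $1$-Lipschitz and is positive except at $0$. If $-r_i$ is active, then $z_i=z_{\min}$. If $r_i/(2d)$ is active, then $r_i\ge0$ and $r_j\ge-r_i/(2d)$ for all $j$. In that case

$$\delta d\,\bar z=\sum_jr_j\ge r_i/2.$$

Hence $r_j\ge-\delta\bar z$ for all $j$, which says that $x\in\Gamma$. So Lemma 2.2 applies, with $\rho=(1+1/(2N))^{-1}$, and gives $z_{\max}(x_n)\ge\frac12$ for $n\le N$. Since $\max_ir_i\ge\delta z_{\max}$,

$$p(x_n)\ge\frac{\delta}{4d}=\frac{d-k}{16d^2\sqrt N}\,\|x_0\|.$$

Q.E.D.

For $k\le d/2$, the factor in (a) is at least $(1+64K^{-2})^{-n}$. Thus storing $d/2$ residuals improves the exponent of the constant-parameter estimate in §1 by at most a factor $128$, in every dimension.

**Theorem 2.3.** *Let $N\ge k\ge1$. There are a polytope $X\ni0$ in the unit ball of $\mathbb R^{6k}$, with $12k$ vertices, and a point $x_0\in X$, with the following property. The operator*

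$$Tx=\operatorname*{arg\,min}_{\xi\in X}\ \langle\xi,x\rangle$$

*satisfies (1.1) with $C=0$, and for every vertex-valued branch, every process (1.5) satisfies*

$$\min_{n\le N}\|x_n\|\ge\frac1{168\sqrt N}.$$

*On the other hand, (1.2) with $\omega_n=1/(n+1)$ gives $\|x_N\|\le1/\sqrt N$.*

**Proof.** Put $d=6k$ and $a=1/(20\sqrt N)$. Identify $\mathbb R^d$ with the pairs $(s,y)\in\mathbb R\times\mathbb R^d$ such that $\sum y_i=0$. Let $u_i$ be the $i$th unit vector minus $\mathbf 1/d$. Let $X$ be the convex hull of the *outer* vertices $(a,u_i)$ and the *inner* vertices $(0,u_i/2)$, and let $x_0=(a,0)$.

Since $0\in X$, (1.1) holds with $C=0$. For $\omega_n=1/(n+1)$ it gives $\|(n+1)x_{n+1}\|^2\le\|nx_n\|^2+1$, which proves the last assertion.

On $X$ one has $0\le s\le a$ and $y_i\ge-1/d$. If the inner vertex of index $i$ lies in $Tq$, where $q=(s,y)\in X$, then $y_i=\min_jy_j$ and $y_i/2\le as+y_i$. Therefore

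$$\tilde Tq\text{ is inner}\quad\Longrightarrow\quad y_j(q)\ge-2a^2\ \text{ for all }j.\tag{2.11}$$

For a set $I$ of at most $2k$ indices, define the concave function

$$\Phi_I(s,y)=\frac sa+\min\Big\{\sum_{i\in U}y_i:\ U\supset I,\ |U|=3k\Big\}.$$

It equals $1$ at $x_0$ and is at least $\frac12$ at each outer vertex. It equals $\frac14$ at each inner vertex with index in $I$.

Divide the steps $0,\dots,N-1$ as follows. The first block begins at the first step that returns an inner vertex. If a block begins at step $t$, the next begins at the first step $n\ge t+k$ that returns an inner vertex. There are at most $2N/k$ blocks.

For a block beginning at $t$, let $I$ consist of the indices of the vertices in $V_t$ and of the inner vertices returned during the block. Then $|I|\le2k$. Before the first block, let $I=\emptyset$. Every vertex available at a step has $\Phi_I\ge\frac14$ for the current $I$, so concavity gives

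$$\Phi_I(x_{n+1})\ge\min\{\Phi_I(x_n),\tfrac14\}.\tag{2.12}$$

It remains to bound the loss when $I$ changes to $I'$ at the first step $t$ of a block. Let $S$ be a set of $k$ indices containing those of $V_t$. Write $q_t$ as a convex combination of $x_t$, with weight $\lambda$, and the members of $V_t$. Then

$$y(q_t)=\lambda y(x_t)+\sum_{i\in S}\nu_iu_i,\qquad \nu_i\ge0,\qquad \nu:=\sum_i\nu_i\ge\frac{1-\lambda}2.$$

Sum the coordinates outside $S$. Since $\sum_{i\notin S}y_i(x_t)\le k/d=\frac16$, (2.11) gives

$$-2da^2\le\frac\lambda6-\frac5{12}(1-\lambda).$$

As $2da^2\le0.03$, it follows that $\lambda\ge\frac12$.

For a set $U$ of $3k=d/2$ indices,

$$\lambda\sum_{i\in U}y_i(x_t)=\sum_{i\in U}y_i(q_t)-\sum_{i\in U\cap S}\nu_i+\frac\nu2.$$

Applying (2.11) to $U$ and to its complement shows that $|\sum_{i\in U}y_i(q_t)|\le da^2$. The right side above is therefore at least $-da^2-\nu/2$ for every $U$. It is at most $da^2-\nu/2$ when $U\supset I\cup S$, and such a $U$ exists because $|I\cup S|\le3k$. Consequently

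$$\Phi_{I'}(x_t)\ge\Phi_I(x_t)-4da^2.\tag{2.13}$$

The losses in (2.13) total at most $4da^2\cdot2N/k=0.12$. By (2.12), each $x_n$ with $n\le N$ satisfies $\Phi_I(x_n)\ge\frac18$ for some $I$. The Schwarz inequality gives

$$\Phi_I(x)\le(a^{-2}+3k)^{1/2}\|x\|\le21\sqrt N\,\|x\|,$$

and the theorem follows. Q.E.D.

**Note 2.1.** The condition $k<d$ in Theorem 2.2 is exact, because the classical ellipsoid method is a process with memory $d$. Let $d\geq2$ and suppose a bound $\|x_0-\bar x\|\le r$ is known. Start from the ball of radius $2r$ about $x_0$, and cut with the half-spaces $\langle R_n,z-x_n\rangle\ge0$, stopping if $R_n=0$. The method takes $H_0=4r^2I$ and

$$x_{n+1}=x_n+\frac{H_nR_n}{(d+1)\langle R_n,H_nR_n\rangle^{1/2}},\qquad
H_{n+1}=\frac{d^2}{d^2-1}\Big(H_n-\frac{2H_nR_nR_n^{\mathsf T}H_n}{(d+1)\langle R_n,H_nR_n\rangle}\Big).$$

Each new ellipsoid contains the retained half of its predecessor, and the volume ratio is less than $e^{-1/(2d)}$ [16, §3.1]. By induction, $H_nR_n$ lies in the span of $R_0,\dots,R_n$. Keeping a basis of that span among the residuals therefore gives a process (1.4) with $k=d$.

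Put $t_N=3r\,e^{-N/(2d^2)}$ for $N\ge1$. Some $n<N$ satisfies

$$\langle R_n,\bar x-x_n\rangle\le t_N\|R_n\|.$$

Indeed, $n=0$ will do if $t_N\ge r$. If $t_N<r$ and no such $n$ existed, the ball of radius $t_N$ about $\bar x$ would survive all $N$ cuts, contrary to the volume estimate.

Under (1.1) and (1.3) this gives

$$\min_{n<N}\|x_n-\bar x\|\le\frac{K+1}{1-C}\,t_N.$$

If the $-R_n$ are subgradients of a $1$-Lipschitz convex $p$ minimized at $\bar x$, it gives $\min_{n<N}p(x_n)-\min p\le t_N$. So for fixed $d$, the $d$th stored residual changes the worst-case cost of halving the error from order $K^2$ to $O(\log K)$. It changes the cost of minimizing to accuracy $\epsilon$ from order $\epsilon^{-2}$ to $O(\log(1/\epsilon))$.

**Note 2.2.** The lower bounds hold for each individual trajectory. They therefore cover randomized rules, exact line searches, rules that use function values, and rules that know $\bar x$. Theorems 2.1 and 2.2 also allow negative and arbitrarily long steps. The operator in Theorem 2.3 is the conditional gradient map for $\frac12\|x\|^2$ on $X$. It equals $-\partial h$ for $h(x)=\max_{\xi\in X}\langle-\xi,x\rangle$.

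**Note 2.3.** The results have the following limits.

- The branches are the specified ones. Nothing is claimed for a rule that may pick any element of $Tx$ at a point of nondifferentiability.
- Processes (1.4) and (1.5) carry only one freely aggregated vector, namely $x_n$. Methods with an additional momentum vector or anchor are not covered.
- The operators $I-T$ in Theorems 2.1 and 2.3 are subdifferentials of strongly convex functions. The map in Theorem 2.2(a) is only asserted to satisfy (1.1) and (1.3), and the function in Theorem 2.2(b) is not strongly convex. Whether the exact threshold $k=d$ persists under strong convexity for $d\ge3$ is left open.
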